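# Minimum Concave Cost Flow Over an Acyclic Supply Network: Tight Quasi-Polynomial Bounds for Linear Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Uncapacitated single-source concave cost flow over a grid with $T$ periods and a fixed number $L$ of echelons is known to be polynomially solvable. We determine its complexity when shipments may bypass echelons. If holding costs are linear and shipping costs are concave functions given by a value oracle, the complexity is $T^{\Theta((\log T)^{\lfloor L/2\rfloor})}$ for every fixed $L\ge2$. The upper bound comes from a deterministic algorithm that applies to every fixed acyclic supply network. The lower bound counts oracle queries, allows randomization, and needs no complexity assumption. Among fixed acyclic supply networks, only trees admit a polynomial oracle algorithm. On all the others, concave holding costs make the problem NP-hard and force exponentially many queries. The algorithm is a dynamic program that keeps only the vertices of a lower convex hull, and both bounds come from nesting parametric shortest path problems.

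**Keywords** Concave cost flow · Lot-sizing · Oracle complexity · Parametric shortest paths

## 1 Introduction

We consider concave cost flow over a supply network (CFS). A *supply network* $H$ is a simple digraph on $\{0,1,\dots,L\}$ in which every arc $(i,j)$ has $i<j$ and every node except $0$ has an incoming arc. Node $0$ is the supplier, and the other nodes are *facilities*. A facility is a *warehouse* if it has an outgoing arc and a *retailer* otherwise.

For a horizon of $T$ periods, form a network with a source $r$ and nodes $v_{l,t}$, where $1\le l\le L$ and $1\le t\le T$. It has *holding arcs* $(v_{l,t},v_{l,t+1})$. For every arc $(i,j)$ of $H$ it has *shipping arcs* $(v_{i,t},v_{j,t})$, where $v_{0,t}=r$. Given demands $d_{l,t}\ge0$, the problem CFS($H$) is

$$
\begin{aligned}
\min\quad&\sum_a c_a(x_a)\\
\text{s.t.}\quad&\sum_{a\in\delta^-(v_{l,t})}x_a-\sum_{a\in\delta^+(v_{l,t})}x_a=d_{l,t}&&\forall\, l,t,\\
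&x_a\ge0&&\forall\, a.
\end{aligned}\tag{1}
$$

Each $c_a:[0,\infty)\to[0,\infty)$ is concave and is given by a value oracle. The network $H$ is fixed, and $T$ varies.

Two earlier results are closest to ours. When $H$ is a path, (1) is the single-source grid problem of He, Ahmed and Nemhauser [10], with echelon 0 contracted to $r$. They proved it polynomially solvable, as a step toward identifying the topologies on which arbitrary concave costs can be minimized efficiently. Ahmed, He, Li and Nemhauser [1] extended the result to grids with a full row of sources. Both algorithms list the values that an arc can carry in an extreme flow. One bypass arc defeats this method. If a retailer can be served directly as well as through a warehouse, an order of the warehouse can be any subset sum of the retailer's demands.

Let $k(H)$ be the number of warehouses. Let $p(H)$ be the largest number of internally disjoint directed paths between two nodes of $H$. We call $H$ a *tree* if every facility has exactly one incoming arc, which is equivalent to $p(H)=1$. The network $K_L$ with all arcs $(i,j)$, $i<j$, gives the grid in which shipments may bypass echelons. It has $k(K_L)=L-1$ and $p(K_L)=L$. Writing $\log^jT$ for $(\log T)^j$, we prove the following.

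1. With linear holding costs, CFS($H$) can be solved in time $T^{O(\log^{\lceil k(H)/2\rceil}T)}$.
2. If $H$ is not a tree, then $T^{\Omega(\log^{\lfloor p(H)/2\rfloor}T)}$ queries are necessary, even with linear holding costs. For such costs and $L\ge2$, the complexity of CFS($K_L$) is therefore
$$T^{\Theta(\log^{\lfloor L/2\rfloor}T)}.$$
3. With concave holding costs, CFS($H$) is polynomially solvable if $H$ is a tree. Otherwise it is NP-hard and needs $2^{\Omega(T)}$ queries.
4. Uncapacitated single-source concave cost flow can be solved in quasi-polynomial time on networks of bounded pathwidth in which every directed path has a bounded number of nonlinear arcs.

The first two items are the main result. They place an infinite sequence of distinct complexities between the polynomial and exponential cases of lot-sizing: every two further echelons contribute one more factor $\log T$ to the exponent. Three models illustrate the scope.

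*Multiple sourcing.* Let $H_k$ have $k$ warehouses and one retailer. The supplier ships to every facility, and every warehouse ships to the retailer. Since $p(H_k)=k+1$, the complexity with linear holding costs is $T^{\Theta(\log^{\lceil k/2\rceil}T)}$. It is superpolynomial already for one warehouse.

*One-way substitution.* If there are $L$ grades of a product and each can be converted into any lower grade, the network is $K_L$. Hsu, Li and Xiao [11] solve this model in polynomial time for fixed $L$ under setup-plus-linear costs. Our bounds give its complexity under general concave production and conversion costs and linear holding costs.

*Backlogging and lead times.* The fourth item covers every fixed $H$ with linear holding and backlogging costs and bounded lead times.

Other polynomial cases include serial lot-sizing with demand at the last echelon [17], planar networks with terminals on a fixed number of faces [6], and networks with fixed numbers of sources and nonlinear arcs [15]. When the number of facilities varies, serial lot-sizing with intermediate demands [18], distribution systems [2] and multi-plant lot-sizing [5] are NP-hard. The survey [8] covers the earlier literature.

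Our tools come from parametric shortest paths. With one parameter, an $n$-node graph has $n^{O(\log n)}$ breakpoints (Gusfield [9]), and this is tight (Carstensen [4], Mulmuley and Shah [13]). Bounds for several parameters appear in [3,7]. Nikolova et al. [14] used this theory to optimize one nonlinear function of two path totals. In CFS the number of nonlinear terms is unbounded, and they act on overlapping time intervals that depend on the solution. This interaction produces the higher powers of $\log T$.

Section 2 describes the algorithm, and Section 3 bounds its number of states. Section 4 proves the lower bound. Sections 5 and 6 treat concave holding costs and bounded pathwidth, and Section 7 lists open problems.

## 2 The dynamic program.

As in [1], running time counts real arithmetic operations, comparisons and oracle queries. Implied constants may depend on $H$ and on other parameters declared fixed.

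A nonnegative concave function on $[0,\infty)$ is nondecreasing. We may therefore assume $c_a(0)=0$, and then $c_a$ is subadditive. Some optimal flow is an extreme point of the flow polyhedron. In such an *extreme flow*, at most one arc with positive flow enters each node [16].

**Definition 1** A *$k$-counter program* is an acyclic digraph, possibly with parallel arcs, with a start node and an end node. Its *size* is its number of nodes and arcs. A path is run with counters $z=(z_1,\dots,z_k)$, initially zero. Each arc $e$ is of one of two kinds.

- An *addition* costs $\ell_e\in\mathbb R$ and adds a vector $w_e\ge0$ to $z$.
- A *move from $i$ to $j$*, where $0\le j<i\le k$, costs $f_e(z_i)$ for a concave $f_e:[0,\infty)\to\mathbb R$. It adds $z_i$ to $z_j$, or discards it if $j=0$, and resets $z_i$ to zero.

The task is to find a cheapest start–end path.

**Proposition 1** *With linear holding costs, CFS($H$) reduces in polynomial time to a $k(H)$-counter program of size $T^{O(1)}$.*

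*Proof* Renumber the facilities so that the retailers come last. Let $\pi(v_{l,t})$ be the cost of holding one unit at $l$ from period 1 to period $t$, and let $\pi(r)=0$. Add $(\pi(v)-\pi(v'))x$ to the cost of every arc $(v,v')$. This changes the cost of all feasible flows by the same constant, preserves concavity, and makes holding free.

Start with one counter per facility. Visit the nodes $v_{l,t}$ for $t=T,\dots,1$ and, within a period, for $l=L,\dots,1$. At $v_{l,t}$, add $d_{l,t}$ to counter $l$ and choose an incoming arc. If it is the holding arc, do nothing more. If it is the shipping arc from $j$, make a move from $l$ to $j$ with that arc's cost function.

A choice of one incoming arc at every node determines a feasible flow, and every extreme flow arises in this way. When the choice at $v_{l,t}$ is made, counter $l$ holds the inflow of that node. So the path and the flow have the same cost.

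The counter of a retailer $l$ always holds a sum $d_{l,t}+\dots+d_{l,t'}$, possibly empty. Record $t'$ in the program node. The counter can then be dropped, and its moves become additions. □

For a program node $u$, let $S_u\subset\mathbb R^{k+1}$ be the set of pairs $(z,\gamma)$ of counter vector and cost produced by paths from the start to $u$. A point of $S_u$ is *exposed* if it is the unique minimizer of $\gamma+\mu\cdot z$ over $S_u$ for some $\mu\in\mathbb R^k$. The set $E_u$ of exposed points is the vertex set of the lower convex hull of $S_u$.

**Proposition 2** *Every point of $E_{u'}$ is obtained by applying some arc $(u,u')$ to a point of $E_u$.*

*Proof* Let the point be exposed by $\mu$, and let it be obtained from $S_u$ by an arc $e=(u,u')$. As a function of the pair $(z,\gamma)$ before $e$, the exposing objective after $e$ has the form $\gamma+g(z)$ with $g$ concave. Every point of $S_u$ lies on or above a convex combination of points of $E_u$. Hence this function attains its minimum over $S_u$ at a point of $E_u$. By uniqueness, the image of that point is the given one. □

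The algorithm processes the nodes in topological order. At $u'$ it performs two steps.

1. Apply every incoming arc $(u,u')$ to every point of $E_u$.
2. Keep the vertices of the lower convex hull of the resulting candidates, each with a predecessor.

The candidates lie in $S_{u'}$ and include $E_{u'}$, so step 2 returns $E_{u'}$. By Carathéodory's theorem, it suffices to test each candidate against sets of at most $k+1$ others. For fixed $k$, the running time is thus polynomial in the size of the program and in $\max_u|E_u|$. A cheapest exposed point at the end node gives an optimal path. Hull pruning is familiar from bicriterion path problems. What we need is a bound on the number of points that survive it.

## 3 The number of states.

**Theorem 1** *For fixed $k$, every node $u$ of a $k$-counter program of size $n$ satisfies $|E_u|\le n^{O(\log^{\lceil k/2\rceil}n)}$.*

With Section 2, this gives our upper bound.

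**Theorem 2** *For fixed $H$ and linear holding costs, CFS($H$) can be solved in time $T^{O(\log^{\lceil k(H)/2\rceil}T)}$.*

To prove Theorem 1 we allow parameters $\lambda\in\mathbb R^d$. In a *parametric program*, an addition costs $\ell_e(\lambda)$, a move from $i$ costs $f_e(z_i)+\rho_e(\lambda)z_i$, and $\mu(\lambda)\cdot z$ is paid at the end node. The functions $\ell_e,\rho_e,\mu$ are affine.

Number the arcs by distinct positive integers, and let the *rank* of a path be $\sum_e2^e$ over its arcs. The *best path at $\lambda$* is the start–end path that minimizes (cost, rank) lexicographically. Let $N_k(d,n)$ be the largest number of distinct best paths, as $\lambda$ varies, in a program with at most $k$ counters, $d$ parameters and size $n$.

We claim no novelty for the next proposition. It combines the doubling argument behind Gusfield's bound [9] with the counting of sign patterns used by Mulmuley [12].

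**Proposition 3** *Fix $d$. Consider an acyclic multigraph with $W$ nodes and $M$ arcs, whose paths have at most $n$ arcs. Each arc has a length affine in $\lambda\in\mathbb R^d$ and a fixed secondary length. For any two nodes joined by a path, some set of $M^{O(1)}W^{O(\log n)}$ paths contains a lexicographically shortest path for every $\lambda$.*

*Proof* A family of $h$ affine functions on $\mathbb R^d$ has $O(h^d)$ sign patterns. We construct successive partitions of $\mathbb R^d$. On each cell of the $i$th partition, and for each pair of nodes, one fixed path will be optimal among the paths with at most $2^i$ arcs, if there are any.

For $i=0$, use the signs of the differences of arc lengths. This gives $M^{O(1)}$ cells. On a cell of the $i$th partition, an optimal path with at most $2^{i+1}$ arcs is found among at most $W$ concatenations of two fixed paths. Comparing these for all pairs of nodes involves at most $W^4$ affine functions, so the cell splits into $W^{O(1)}$ cells. Stop at $i=\lceil\log_2n\rceil$. □

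A counter is *idle* on a path if the path contains no move from it. For a given parametric program, let $\mathcal Q_j$ be the set of subpaths of best paths on which at least $j$ counters are idle. Subpaths with a single node are allowed.

We follow the contents of counters with *tokens*. A move from $i$ to $j$ carries all tokens on $i$ to $j$, and a token *exits* when it is carried to $0$. Since moves lower the index, a token is carried at most $k$ times.

**Proposition 4** *For fixed $k$ and $1\le j\le k$, a parametric program with $k$ counters, $d$ parameters and size $n$ satisfies*
$$|\mathcal Q_j|\le n^{O(1)}N_{k-j}(d+k^2+k,\,n).$$

*Proof* Let $Q$ be a path from $u$ to $u'$ with a chosen set $I$ of $j$ idle counters. Place a token on every counter at $u$, and *mark* the moves of $Q$ that carry a token. At most $k^2$ arcs are marked. The *type* of $Q$ consists of $u,u',I$ and the marked arcs. There are $n^{O(1)}$ types.

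Fix a type $\theta$, and let $\Gamma_\theta$ be the union of the paths of that type. In a topological order, each unmarked arc of $\Gamma_\theta$ lies within one of the gaps before, between or after the marked arcs. So every $u$–$u'$ path in $\Gamma_\theta$ uses all marked arcs. The token positions in each gap are determined by $\theta$, and no arc in that gap is a move from such a position or from $I$. Hence every $u$–$u'$ path in $\Gamma_\theta$ has type $\theta$.

Suppose that $P=P^-QP^+$ is best at $\lambda$ and that $Q$ has type $\theta$. For any $Q'$ of this type, compare running $Q'$ after $P^-$ with running it from zero counters. The contents left by $P^-$ travel with the tokens. An unmarked move therefore carries the same amount in both runs. The amounts on marked moves, and the counters at $u'$, differ by constants independent of $Q'$. Also, the amounts moved on $P^+$ and the final counters are affine functions of the counters at $u'$.

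For each move $e$ that is marked or lies on $P^+$, replace $f_e$ by an affine function. Choose it to equal $f_e$ at the amount carried in $P$ and to be at least $f_e$ at the finitely many other amounts that can occur. Concavity allows this. The replacement preserves the cost of $P$ and does not decrease the cost of any $P^-Q'P^+$.

Up to a constant, the new cost of $P^-Q'P^+$ is the cost of $Q'$ in the following program on $\Gamma_\theta$. Unmarked arcs are unchanged, a marked move $e$ from $i$ costs $\alpha_ez_i$, and $\nu\cdot z$ is paid at $u'$, for suitable $\alpha$ and $\nu$. Regard $\alpha$ and $\nu$ as at most $k^2+k$ new parameters. The resulting parametric program depends only on $\theta$. Since ranks are additive, $Q$ is its best path at $(\lambda,\alpha,\nu)$.

Finally, nothing ever leaves a counter $i\in I$. Whatever enters it can be charged $\nu_i$ per unit at once and discarded. This removes $j$ counters. Summing over the types proves the bound. □

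The next step is the central one. We cut a best path at points where its counters are determined by subpaths with *two* idle counters. As a result, the factor $\log n$ from Proposition 3 is paid once for every two counters.

**Proposition 5** *For fixed $k$ and $d$, $\log N_k(d,n)=O(\log^{2+\lfloor k/2\rfloor}n)$.*

*Proof* We use induction on $k$, for all $d$ at once. The case $k=0$ is Proposition 3. Let $k\ge1$. If $k=1$, let $\mathcal Q_2$ be the set of one-node paths.

*Rounds.* Cut each best path into consecutive rounds. At the start of a round, place a token on every counter. The round is *complete* with the move by which the last of these tokens exits. The final round may stop earlier, at the end node.

In each round choose a token that does not exit before the last arc, and call it the *witness*. Deleting the moves that carry the witness leaves at most $k+1$ subpaths. All of them belong to $\mathcal Q_1$, because the counter holding the witness is idle. Thus the set $\mathcal R$ of rounds of all best paths satisfies
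$$|\mathcal R|\le(n|\mathcal Q_1|)^{k+1}.\tag{2}$$

*Counters at the end of a round.* In a complete round, call counter $i$ *live at node $u$* if a token placed on $i$ at $u$ has not exited by the end of the round. No counter is live at the first node, and all are live at the last. A counter holding the witness is not live. Let $V_i$ be the set of values of $z_i$ at nodes where $i$ is live, over all complete rounds of all best paths.

Suppose $i$ is live at $u$. Let $Q$ be the longest subpath of the round that ends at $u$ and on which $i$ is idle. Then $i$ is live throughout $Q$, so it never holds the witness there. Deleting the moves of the witness splits $Q$ into at most $k+1$ members of $\mathcal Q_2$. Hence there are at most $D=(n|\mathcal Q_2|)^{k+1}$ possibilities for $Q$.

Let $u_0$ be the first node of $Q$. Since $i$ is live at $u_0$, this is not the first node of the round. The preceding arc is therefore a move from $i$, and $z_i=0$ at $u_0$. It follows that $z_i$ at $u$ is determined by $Q$ and by the contents at $u_0$ of those counters $i'>i$ whose tokens $Q$ carries to $i$. These counters are live at $u_0$. Therefore
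$$|V_i|\le D\prod_{i'>i}|V_{i'}|,\qquad\text{and so}\qquad |V_i|\le D^{2^{k-i}}.$$
Every round starts with a counter vector in $Y=\{0\}\cup(V_1\times\dots\times V_k)$, where
$$|Y|\le(n|\mathcal Q_2|)^{O(1)}.\tag{3}$$

*An auxiliary graph.* Take a node $(u,z)$ for every program node $u$ and every $z\in Y$, and add a sink. For each $(u,z)$ and each $R\in\mathcal R$ starting at $u$, run $R$ from $z$. If $R$ reaches the end node, add an arc to the sink. Otherwise, if it reaches $(u',z')$ with $z'\in Y$, add an arc to that node. The length of the arc is the cost of the run, including any final payment. It is affine in $\lambda$. The secondary length is the rank of $R$.

Every path from $(\text{start},0)$ to the sink represents a program path of the same cost and rank, and every best path is represented. A lexicographically shortest auxiliary path thus represents the best path. By Proposition 3, (2) and (3), the logarithm of the number of best paths is
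$$O\bigl(\log|\mathcal Q_1|+\log n\,(\log n+\log|\mathcal Q_2|)\bigr).$$
Proposition 4 and the induction hypothesis give $\log|\mathcal Q_1|=O(\log^{2+\lfloor(k-1)/2\rfloor}n)$. They also give $\log|\mathcal Q_2|=O(\log^{1+\lfloor k/2\rfloor}n)$ for $k\ge2$, and this estimate is immediate for $k=1$. The claim follows. □

*Proof of Theorem 1* For $k=0$ there is at most one exposed point. For $k\ge1$, make $u$ the end node, with final payment $\mu\cdot z$ and parameter $\mu\in\mathbb R^k$. Every exposed point is then produced by a best path.

At any node of a best path, consider the subpath since the last move from $i$, or since the start if there was none. It belongs to $\mathcal Q_1$. Together with the contents of the counters $i'>i$ at its first node, it determines $z_i$. By downward induction on $i$, the counter $z_i$ takes at most $|\mathcal Q_1|^{2^{k-i}}$ values over all nodes of all best paths.

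Distinct exposed points have distinct counter vectors. Propositions 4 and 5 now give
$$\log|E_u|=O(\log|\mathcal Q_1|)=O(\log^{2+\lfloor(k-1)/2\rfloor}n)=O(\log^{1+\lceil k/2\rceil}n).\qquad□$$

## 4 The lower bound.

**Theorem 3** *Fix $H$ with $p(H)\ge2$. Suppose an algorithm finds an optimal flow with probability at least $2/3$ on every instance of CFS($H$) with linear holding costs. Then it makes $T^{\Omega(\log^{\lfloor p(H)/2\rfloor}T)}$ queries in the worst case.*

**Corollary 1** *With linear holding costs, the time and query complexities of CFS($K_L$) are $T^{\Theta(\log^{\lfloor L/2\rfloor}T)}$ for fixed $L\ge2$. Those of CFS($H_k$) are $T^{\Theta(\log^{\lceil k/2\rceil}T)}$ for fixed $k\ge1$.*

The rest of this section proves Theorem 3. Our demands are integers, so every positive arc flow in an extreme flow is at least 1. We can therefore *close* an arc by giving it a sufficiently large linear cost.

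**Observation 1** *If $1\le k<p(H)$, then CFS($H_k$) is a special case of CFS($H$), and linear holding costs remain linear.*

Indeed, take $k+1$ internally disjoint paths from a node $i$ to a node $j$, and a path from $0$ to $i$. By acyclicity, the latter meets the others only at $i$. Let $j$ act as the retailer. At least $k$ of the disjoint paths have an interior node, so we can choose a warehouse on each of $k$ of them. The path arcs into and out of that node carry its ordering and shipping costs. The last arc of the remaining path carries the direct shipping cost. Make the other path arcs free. Close all other shipping arcs, and all holding arcs except those at the chosen facilities.

We first show that many tied optimal flows force many queries.

**Proposition 6** *Suppose that, in some instance, $c_a$ is on $(0,\infty)$ the minimum of $N\ge3$ affine functions with distinct nonnegative slopes and positive intercepts. Suppose each of them is the only one attaining the minimum at $x_a>0$ for some optimal flow $x$. Then success probability $2/3$ requires at least $N/3-1$ queries in the worst case, even if all data except $c_a$ are known.*

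*Proof* No three of the functions attain the minimum at one point, since the one with the middle slope could then never attain it alone. The gap between the third smallest and the smallest value is thus positive on $[0,\infty)$. It is continuous and tends to infinity, so it always exceeds some $\delta>0$. Take $\delta$ smaller than every intercept.

Let instance $I_i$ result from lowering the $i$th function by $\delta$. The answer to any query changes in at most two of the $I_i$. The optimal value of $I_i$ is lower by exactly $\delta$. So a flow $x$ can be optimal for $I_i$ only if the $i$th function attains the original minimum at $x_a$. In particular, a flow is optimal for at most two of the $I_i$.

A deterministic algorithm making at most $q$ queries behaves as on the original instance on all but $2q$ of the $I_i$. It therefore solves at most $2q+2$ of them. Averaging over the random choices of a randomized algorithm gives $2q+2\ge2N/3$. □

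We construct the ties in an intermediate model.

**Definition 2** A *scheme* consists of a layered digraph, a weighting $\ell$, and a list of charges. Every start–end path uses one arc from each layer. A *weighting* is an integer function on the arcs, extended to paths by summation. A *charge* $(J,w,f)$ consists of an interval $J$ of layers, a weighting $w$ that vanishes outside $J$, and a minimum $f$ of finitely many affine functions with integer coefficients. The cost of a path is
$$F(P)=\ell(P)+\sum_{(J,w,f)}f(w(P)).$$
The *size* is the number of arcs. The *load* is the largest number of charges whose intervals contain a common layer.

**Proposition 7** *Fix $k\ge1$. A scheme of size $n$ and load at most $k$ can be represented by an instance of CFS($H_k$) with $T=O(n)$ and linear holding costs, in the following sense.*

1. *For a constant $C$, each path $P$ gives a flow of cost $F(P)+C$, and the optimal value is $\min_PF(P)+C$.*
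2. *Each charge $(J,w,f)$ has an arc on which this flow is positive and equals $w(P)$ plus a constant. On $(0,\infty)$, the cost of the arc is the corresponding translate of $f$ plus an affine function. Its pieces have nonnegative slopes and positive intercepts.*

*Proof* We first normalize the scheme, changing $F$ only by a constant. Adding a constant to $w$ on each layer of $J$ and translating $f$, we make $w\ge1$ on $J$. Adding $\alpha y+\beta$ to $f(y)$ and subtracting $\alpha w$ from $\ell$, we give the pieces of $f$ nonnegative slopes and positive intercepts. Adding a constant to $\ell$, we make $\ell\ge0$. Let $G$ exceed every $\ell(e)$ and every $F(P)$. Color the charges with $1,\dots,k$ so that charges of one color have disjoint intervals.

Place integer points on a line from left to right, beginning with the start node at $0$. For each layer, place a separate group of points for each of its arcs, followed by one point for each node at which the layer ends. If the charges covering the layer have weightings $w_1,\dots,w_h$, the group of an arc $e$ has $h+1$ points at consecutive distances $w_1(e),\dots,w_h(e)$. Call the following steps *legal*:

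- from the tail of $e$ to the first point of its group, with color 0 and label $\ell(e)$;
- between consecutive points of the group, with the color of the corresponding charge and label 0;
- from the last point of the group to the head of $e$, with color 0 and label 0.

Let the points be $0=y_0<\dots<y_T$. Sequences of legal steps from $y_0$ to $y_T$ correspond to paths of the scheme.

Give the retailer demand $y_t-y_{t-1}$ in period $t$ and free holding. There is no other demand. For $0\le i\le k$ and $t\le t'$, let $g_i(t,t')$ be the label of the step from $y_{t-1}$ to $y_{t'}$ if that step is legal with color $i$. Let it be $G$ otherwise, and set $g_i(t,t-1)=0$. Put $\psi(y)=Gy(2y_T-y)$. Shipping $y_{t'}-y_{t-1}$ units from $i$ to the retailer in period $t$ costs
$$\psi(y_{t'})-\psi(y_{t-1})+g_i(t,t'),\qquad t-1\le t'\le T.$$
Interpolate linearly, and extend by a constant. The successive chord slopes of $\psi$ are at least $G$ and decrease by at least $2G$ each time. Those of $g_i$ lie in $[-G,G]$. So this cost is concave and nondecreasing.

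The groups in the layers of a charge span an interval of periods, and these intervals are disjoint for charges of one color. For a charge of color $i$, let warehouse $i$ order in the first of these periods, at cost $f(x)$ for $x>0$, and hold stock free within the interval. Close all other ordering and holding arcs of the warehouses.

In an extreme flow, the retailer's orders divide the horizon into consecutive blocks. They form a sequence of steps from $y_0$ to $y_T$, colored by their suppliers. The $\psi$ terms sum to $\psi(y_T)$. If some step is not legal with its color, the cost is at least $\psi(y_T)+G$. Otherwise the steps describe a path $P$. With no closed arc in use, each warehouse order then equals the corresponding $w(P)$, and the cost is $\psi(y_T)+F(P)$. Every path gives such a flow. □

It remains to construct small schemes in which many paths can be made to tie.

**Definition 3** A *selector of range $A$* is a scheme with two further weightings $s$ and $q$. For every integer $\lambda\in[-A,A]$, the function $F+\lambda s$ must have a unique minimizing path $P_\lambda$, and $q(P_\lambda)=\lambda$ must hold.

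For a selector, put $\omega(\lambda)=F(P_\lambda)+\lambda s(P_\lambda)$ and
$$\Delta(P,\lambda)=F(P)+\lambda s(P)-\omega(\lambda).$$
This is a nonnegative integer, and it vanishes only for $P=P_\lambda$.

The next proposition recasts the three-copy recursion of Carstensen and of Mulmuley and Shah [4,13], explained in [7], as a quadratic program on a chain. In this form it can be applied to its own output.

**Proposition 8** *Let $A\ge m\ge1$ be integers, and put*
$$n=3^m-1,\qquad B=2\lfloor A/m\rfloor+1,\qquad A^+=(B^m-1)/2.$$
*There are linear forms $\sigma,\kappa$ and a quadratic form*
$$\Phi(b)=\sum_{i=1}^n\alpha_ib_i^2+\sum_{i=1}^{n-1}\beta_ib_ib_{i+1},$$
*all with integer coefficients, with the following property. For each integer $\lambda\in[-A^+,A^+]$, the function $\Phi+\lambda\sigma$ has a unique minimizer $b^\lambda$ among the integer points of $[-A,A]^n$, and $\kappa(b^\lambda)=\lambda$.*

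*Proof* Let $W_0$ be the empty word, and define
$$W_j=W_{j-1}\,(+j)\,W_{j-1}\,(-j)\,W_{j-1}.$$
The word $W_m$ has length $n$. Its $i$th letter has a sign $\varepsilon_i$ and a *level* $j(i)\in\{1,\dots,m\}$. Set $b_0=0$ and $g_i=b_i-b_{i-1}$.

Write $\lambda=\sum_{j=1}^mB^{m-j}r_j$ with integer digits $|r_j|\le(B-1)/2$. Define $b^\lambda$ by $g_i=\varepsilon_ir_{j(i)}$. In every prefix of $W_m$, the signs of the letters of each level sum to 0 or 1. Hence $|b_i^\lambda|\le m(B-1)/2\le A$. Let $X_j$ be the set of integer points of the box with $g_i=\varepsilon_ir_{j(i)}$ whenever $j(i)\le j$. Then $X_m=\{b^\lambda\}$.

A letter $i$ of level $j$ is immediately followed and preceded by copies of $W_{j-1}$. For $h<j$, let $a=a(i,h)$ and $a'=a'(i,h)$ be the positions of the first letter $+h$ in the following and the preceding copy, respectively. Define
$$\Psi_j(b,\lambda)=\sum_{i:\,j(i)=j}\Bigl[B^{m-j}g_i^2-2\varepsilon_i\lambda g_i+2\varepsilon_i\sum_{h<j}B^{m-h}\bigl(b_{a-1}g_a-b_{a'-1}g_{a'}\bigr)\Bigr].$$
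Every product of coordinates here involves equal or adjacent indices.

Let $b\in X_{j-1}$. The increments $g$ sum to zero on each copy of $W_0,\dots,W_{j-1}$. Within $W_{j-1}$, the first letter $+h$ is preceded by exactly $W_{h-1}$. Thus
$$b_{a-1}=b_i,\qquad b_{a'-1}=b_{i-1},\qquad g_a=g_{a'}=r_h.$$
With $y=\varepsilon_ig_i$, the bracket becomes
$$B^{m-j}y^2-2y\Bigl(\lambda-\sum_{h<j}B^{m-h}r_h\Bigr).$$
Its real minimizer is $r_j+\sum_{h>j}B^{j-h}r_h$, which is at distance less than $1/2$ from $r_j$. Its unique integer minimizer is therefore $r_j$. So the minimizers of $\Psi_j$ on $X_{j-1}$ are exactly the points of $X_j$.

Choose an integer $\Lambda>1+2\max|\Psi_j|$, with the maximum over all $j$, $b$ and $\lambda$ in their ranges. Minimizing
$$\Phi+\lambda\sigma:=\sum_j\Lambda^{m-j}\Psi_j$$
minimizes $(\Psi_1,\dots,\Psi_m)$ lexicographically, so $b^\lambda$ is the unique minimizer. Finally take $\kappa(b)=\sum_jB^{m-j}g_{i_j}$, where $i_j$ is the position of the first letter $+j$. □

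**Proposition 9** *Let $A$, $m$ and $A^+$ be as in Proposition 8.*

1. *There is a selector of range $A^+$, load $0$ and size at most $3^m(2A+1)^2$.*
2. *A selector of range $A$, load $h$ and size $M$ yields one of range $A^+$, load at most $h+2$ and size at most $3^mM$.*

*Proof* For the first statement, let the arcs of layer $i$ be the pairs $(b_{i-1},b_i)$, and add a last layer leading to the end node. The forms $\Phi,\sigma,\kappa$ are sums of terms in such pairs. They define $\ell,s,q$.

For the second, join $n=3^m-1$ copies of the given selector in series and multiply their costs by a large integer $K$. A path is a tuple $P=(P^1,\dots,P^n)$. For each $i$ add a charge covering copies $i$ and $i+1$, with weighting and function
$$Ks(P^i)+\beta_iq(P^{i+1}),\qquad f_i(y)=\min_{b\in\mathbb Z,\ |b|\le A}\{by-K\omega(b)+\alpha_ib^2\}.$$
For $i=n$ omit the second copy and the $\beta$ term. The load grows by at most two. Define
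$$s^+(P)=\sigma(q(P^1),\dots,q(P^n)),\qquad q^+(P)=\kappa(q(P^1),\dots,q(P^n)).$$

The new cost plus $\lambda s^+(P)$ is the minimum, over integer $b\in[-A,A]^n$, of
$$K\sum_i\Delta(P^i,b_i)+\Bigl[\sum_i\alpha_ib_i^2+\sum_{i<n}\beta_ib_iq(P^{i+1})+\lambda s^+(P)\Bigr].$$
Choose $K$ greater than twice the largest absolute value of the bracket for $|\lambda|\le A^+$. In every minimizing pair $(P,b)$ all the $\Delta$ terms then vanish. This means $P^i=P_{b_i}$ and $q(P^i)=b_i$ for all $i$, and the bracket equals $\Phi(b)+\lambda\sigma(b)$. By Proposition 8, $b=b^\lambda$. Hence the minimizing path is unique, and $q^+$ takes the value $\lambda$ on it. □

*Proof of Theorem 3* Let $j=\lfloor p(H)/2\rfloor$ and $m\ge8$. Put $A_0=2^m$ and $A_{i+1}=A_i^+$. If $A\ge2^m$, then $A\ge4m^2$, so $B\ge A/m\ge2\sqrt A$ and $A^+\ge A^{m/2}$. Thus $\log A_j=\Omega(m^{j+1})$.

Apply the first part of Proposition 9 once and the second part $j-1$ times. We obtain a selector of range $A_j$, load at most $2j-2$ and size $2^{O(m)}$. Add a charge covering all layers, with weighting $s$ and function
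$$f_*(y)=\min_{\lambda\in\mathbb Z,\ |\lambda|\le A_j}\{\lambda y-\omega(\lambda)\}.$$
The cost of a path $P$ is now $\min_\lambda\Delta(P,\lambda)$, so every $P_\lambda$ is optimal. These paths are distinct, because $q(P_\lambda)=\lambda$. Consequently only the piece indexed by $\lambda$ attains the minimum at $y=s(P_\lambda)$.

The load is at most $2j-1<p(H)$. Proposition 7 and Observation 1 give an instance of CFS($H$) with $2^{O(m)}$ periods to which Proposition 6 applies with $N=2A_j+1$. For a given large $T$, choose $m=\Theta(\log T)$ and pad with periods of zero demand. Then $\log N=\Omega(\log^{j+1}T)$. □

*Remark 1* The demands in this construction are integers with $(\log T)^{O(1)}$ bits. Each of the $j$ stages multiplies bit lengths by at most a polynomial in $m$, and Proposition 7 forms the demands by sums and shifts. Allowing a polynomial dependence on the encoding length of the demands therefore does not avoid the lower bound.

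## 5 Concave holding costs.

With concave costs on all arcs, as in [10], the intermediate complexities disappear.

**Theorem 4** *Fix $H$ and allow concave holding costs. If $H$ is a tree, CFS($H$) is polynomially solvable. Otherwise it needs $2^{\Omega(T)}$ queries, and it is NP-hard for explicitly given piecewise quadratic costs.*

*Proof* For trees we follow the argument of [10] for a single source. In an extreme flow, call a node *used* if its inflow is positive. Map each used period of a facility to the latest period, no later than it, in which the facility receives a shipment. This map is nondecreasing. By induction down $H$, the descendants of a given node at any one facility are the used nodes of an interval of periods.

Unused nodes have no demand. So every arc flow is a sum of at most $L$ interval sums of demands, and has $O(T^{2L})$ possible values. Take the $L$ inventories at the end of a period as the state. In a tree, two consecutive states determine the shipments. The problem becomes a shortest path problem of polynomial size.

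For the other statements, Observation 1 lets us assume $H=H_1$. Let $a_1,\dots,a_n$ be positive integers. Form a layered graph in which layers $2j-1$ and $2j$ offer two disjoint routes. Their arcs have weights $w$ equal to $(0,0)$ and $(2a_j,-a_j)$. Let $\xi_j\in\{0,1\}$ indicate the second route, and put $S_j=\sum_{i\ge j}a_i\xi_i$. The weight of the whole path is $S_1$, and the weight of layers $2j,\dots,2n$ is $R_j=S_{j+1}-a_j\xi_j$. From
$$S_j^2=2S_{j+1}^2+2a_j^2\xi_j-R_j^2$$
we obtain
$$S_1^2=\sum_{j=1}^n2^ja_j^2\xi_j-\sum_{j=1}^n2^{j-1}R_j^2.\tag{4}$$

Let $\ell$ be the first sum in (4). Apply the construction of Proposition 7 with one charge, which covers all layers and has weighting $w$ and a function $f$ chosen below. The warehouse orders once. In the flow of a path, its inventory at the first group point of layer $2j$ equals $R_j+C_j>0$, where $C_j$ comes from the shift of the weights.

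Give the corresponding holding arc the cost
$$-2^{j-1}(x-C_j)^2+\alpha x+\beta\qquad(0<x\le y_T),$$
extended by a constant for $x>y_T$. Take $\alpha,\beta$ large enough that this is positive and nondecreasing. Compensate the term $\alpha x$ in $\ell$, before making $\ell$ nonnegative and choosing $G$ larger than all path costs. This is possible because the points $y_t$ depend only on $w$.

The rest of the proof of Proposition 7 is unchanged. By (4), the flow of a path costs a constant plus $S_1^2+f(S_1)$. We have $T=O(n)$.

With $f(y)=-2Ky$, the optimal value tells whether some subset of the $a_j$ sums to $K$. All numbers have polynomial length, which proves NP-hardness. For the query bound, take $a_j=2^{j-1}$ and
$$f(y)=\min_{\lambda\in\{0,\dots,2^n-1\}}(\lambda^2-2\lambda y).$$
Every path is then optimal, and only the piece $\lambda=S_1$ attains the minimum at $y=S_1$. Proposition 6 applies with $N=2^n$. □

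## 6 Networks of bounded pathwidth.

Theorem 1 also applies to networks without a periodic structure. A *path decomposition* of a graph is a sequence of node sets, called bags, such that every edge lies in a bag and the bags containing any one node form a nonempty interval.

**Theorem 5** *Fix $w$ and $h$. Consider an uncapacitated network of size $n$ with a single source $r$ and nonnegative concave costs, some of them specified as linear. Suppose every directed path has at most $h$ other arcs. Given a path decomposition of the network without $r$, with bags of at most $w$ nodes, a feasible instance can be solved in time $n^{O(\log^{\lceil wh/2\rceil}n)}$.*

*Proof* Call the other arcs nonlinear. We build a program with $wh$ counters. It treats the sinks in the order of their first bags. A program node records the current step and, for each counter, a nonlinear arc called its *label*. Before each sink, any counter may be moved to $0$ and relabeled, paying the cost function of its old label. All counters are moved to $0$ at the end.

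To serve a sink $v$, choose a sequence of at most $h$ distinct counters. Form a walk from $r$ through their labels to $v$, joining these by cheapest paths of linear arcs where such paths exist. Pay the linear cost of sending the demand of $v$ along the walk, and add that demand to the chosen counters. The program has size $n^{O(1)}$. By subadditivity, each of its paths gives a feasible flow of no greater cost.

Conversely, take an optimal extreme flow, whose support is an arborescence. The descendants of a used nonlinear arc form a connected subgraph, so the bags meeting them form an interval. A bag lies in at most $wh$ such intervals, since each of its nodes has at most $h$ nonlinear arcs above it. We can therefore assign the used nonlinear arcs to counters so that arcs sharing a counter have disjoint intervals. Serving each sink through the nonlinear arcs above it gives a program path whose cost is at most the optimum. Theorem 1 completes the proof. □

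## 7 Open problems.

For a general supply network with linear holding costs, the power of $\log T$ in the exponent lies between $\lfloor p(H)/2\rfloor$ and $\lceil k(H)/2\rceil$. These agree for $K_L$ and $H_k$, but we do not know the exact power for every $H$. Our hard instances use strongly time-dependent shipping costs, and it is open whether the hierarchy persists for stationary costs. We also do not know whether Theorem 5 holds for bounded treewidth. Proposition 4 uses the fact that a subpath meets the rest of a solution at only two places, which fails for subtrees.
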